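# GENERIC ASYMPTOTIC NORMALITY OF STOCHASTIC APPROXIMATION FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH POINTWISE MULTIVALUED TERMS IN $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading error term of the projected Robbins–Monro scheme, with mesh refinement, for variational inequalities in $L^2(X;\mathbb R^d)$. The operator is the sum of a strongly monotone Lipschitz map and a pointwise multivalued monotone term of linear growth. The constraint is pointwise and convex. No potential, differentiability, or active manifold is assumed. We take polynomial step sizes $t_n$ (with the usual gain condition for $t_n\propto1/n$), tight martingale noise with a pointwise fourth-moment bound, and discretization errors of order $o(\sqrt{t_n})$. For every right-hand side outside a Gaussian null set, the error then equals an explicit linear function of the noise, up to $o(\sqrt{t_n})$ in mean square. If the noise covariance converges, this gives a central limit theorem and the exact mean-square constant. In $\mathbb R^d$, every strongly monotone multivalued operator of linear growth and every closed convex constraint are covered. The proof rests on an averaging theorem that holds at almost every point of every maximal monotone graph in $\mathbb R^d$. Examples show that differentiability of the solution map is not sufficient, and that the result fails for general multivalued operators in infinite dimensions.

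**Keywords.** Asymptotic normality; Differentiation bases; Maximal monotone operators; Multivalued variational inequalities; Stochastic approximation.

## 1. INTRODUCTION

Fix a filtered probability space $(\Omega,\mathscr A,\{\mathscr F_n\},\mathbb P)$ and a second probability space $(X,\mathscr X,m)$, the spatial domain, for which $H:=L^2(X;\mathbb R^d)$ is separable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $H$. Let $C_0\subset\mathbb R^d$ be non-empty, closed, and convex, and put $C:=\{u\in H:u(x)\in C_0\text{ a.e.}\}$. Given $G:H\to H$ and a monotone mapping $B:C_0\rightrightarrows\mathbb R^d$, set
$$F(u):=\{G(u)+f:\ f\in H,\ f(x)\in B(u(x))\text{ a.e.}\}.$$
For a right-hand side $v\in H$, we seek $\bar u\in C$ and $\eta\in F(\bar u)$ with
$$\langle\eta-v,u-\bar u\rangle\ge0\quad\text{for every }u\in C.\tag{1.1}$$
If $X$ is a single point, then $H=\mathbb R^d$, and every $\mu$-strongly monotone $F$ has this form, with $G=\mu I$.

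Let $\{\mathscr X_n\}$ be increasing sub-$\sigma$-algebras of $\mathscr X$, generated for instance by nested meshes. Let $H_n$ be the space of $\mathscr X_n$-measurable elements of $H$, with orthogonal projection $P_n$, and let $C_n:=C\cap H_n$. The choice $H_n=H$ is allowed. From a deterministic $u_1\in C_1$, we iterate
$$u_{n+1}:=P_{C_n}P_n\big(u_n-t_n(G(u_n)+f_n-v+\xi_n)\big),\tag{1.2}$$
where $f_n(x)\in B(u_n(x))$ is any $\mathscr F_n$-measurable selection and $\xi_n$ is noise. Only $P_nf_n$ and $P_n\xi_n$ enter (1.2), and $P_nf_n$ is again a selection when $B$ has closed convex values. We therefore take $f_n,\xi_n\in H_n$.

This is the scheme of Bai, Khan, Tammer, and Zălinescu [1], specialized to (1.1). For $t_n\propto n^{-p}$ and discretization errors of order $n^{-r}$, they bound the mean squared error by $\mathcal O(n^{-\min(p,r)})$, and by $\mathcal O(n^{-\min(p,2r)})$ if the discrete solutions vary slowly. We ask for the leading term of the error and for its distribution.

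The usual linearization is not available. The selections $f_n$ need not converge, since they can jump by an amount of order one at every step. These jumps can create a drift as large as the fluctuations themselves (Example 3.1). We show that this drift vanishes for almost every $v$, however irregular $B$ and $C_0$ are. Two applications, adapted from [1], indicate the scope.

**Example 1.1** (Support Vector Machines)**.** Consider minimizing $\frac\mu2|u|^2+\mathbb E\max(0,1-y\langle a,u\rangle)-\langle v,u\rangle$, where $y=\pm1$ and $\mathbb E|a|^4<\infty$. If $d\ge2$ and the feature vector $a$ charges every point of $\mathbb Z^d$, the kinks of the objective are dense. Corollary 3.1 gives asymptotic normality of the stochastic subgradient method for almost every $v$, with no further condition on the data.

**Example 1.2** (Sparse Control with Random Coefficients)**.** Let $X$ be a bounded polyhedral domain of dimension at most three. Let $y(u,\omega)\in H_0^1$ solve $-\nabla\cdot(a(\cdot,\omega)\nabla y)=u$, where $a$ lies between two positive constants. Minimize
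$$\tfrac12\mathbb E\|y(u,\cdot)-y_d\|^2+\tfrac\mu2\|u\|^2+\lambda\|u\|_{L^1}-\langle v,u\rangle$$
subject to $|u|\le1$, sampling one coefficient independently at each step. Here $G$ is affine and $B=\lambda\partial|\cdot|$. The adjoint states are bounded in $H_0^1\cap L^\infty$ and continuous in $u$, so the noise conditions of Section 3 hold. If $v\in H^1$, then $\bar u\in H^1$, and convex cells of diameter $o(\sqrt{t_n})$ satisfy the mesh condition (3.1). Theorem 3.2 thus gives a central limit theorem in $L^2$ for almost every $v$, under any nondegenerate Gaussian measure carried by $H^1$.

For differentiable operators, asymptotic normality of the Robbins–Monro process [2] goes back to Chung [3] and Fabian [4], and to Walk [5] in Hilbert spaces. Polyak and Juditsky [6] treated averaged iterates, and Duchi and Ruan [7] studied smooth constraints.

The closest earlier work is that of Davis, Drusvyatskiy, and Jiang [8]. They prove asymptotic normality and optimality of averaged iterates for nonsmooth problems in $\mathbb R^d$. They require a locally smooth solution map, an active manifold, and two regularity conditions along that manifold, which hold generically for semialgebraic problems. Berry–Esseen bounds for such averaged iterates appear in [9]. Our results concern the iterates themselves and assume monotonicity, so they do not contain those of [8]. They dispense with all of this geometric structure and allow infinite dimensions.

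Mignot [10] proved almost everywhere differentiability of monotone operators, but Example 3.1 shows that differentiability is not enough here. Drusvyatskiy and Lewis [11] proved generic nondegeneracy for subdifferentials and conjectured it for monotone operators. We do not use that property. Random linear perturbations are used in [12] for the different purpose of finding stationary points.

Several of our tools have classical models. The sections of Section 2 are analogues, for mappings without a potential, of Macbeath regions [13] and of Monge–Ampère sections [14]. Lemma 3.1 follows the Bouleau–Hirsch criterion [15], and the use of occupation measures for averaging follows Kurtz [16].

**Main Contributions.**

- **Averaging on Monotone Graphs:** The sections of the resolvent of any maximal monotone operator on $\mathbb R^d$ have a Vitali covering property (Lemmas 2.1 and 2.2). We deduce that, at almost every point of the graph, the oscillations of a stochastic scheme average to the tangent plane (Theorem 2.1).
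- **Mean-Square Expansion:** Under (T1)–(T5) and the mesh condition (3.1), the error of (1.2) is asymptotically linear in the noise for all $v$ outside a Gaussian null set (Theorem 3.1). This set does not depend on the selections, steps, meshes, or noise.
- **Limit Law:** If the noise covariance converges, we obtain the Gaussian limit and the exact mean-square constant (Theorem 3.2). In $\mathbb R^d$, this condition is automatic for independent monotone samples with an $L^4$ envelope, even discontinuous ones (Corollary 3.1).
- **Limits of Validity:** Genericity cannot be replaced by differentiability of the solution map. In infinite dimensions, the pointwise structure cannot simply be dropped (Examples 3.1 and 3.2).

Section 2 contains the finite-dimensional geometry, and Section 3 applies it to (1.2). Section 4 lists open questions. Standard facts are recalled in Appendix A. The letter $c$ denotes positive constants that may change from line to line.

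## 2. ANALYSIS OF MONOTONE GRAPHS AT ALMOST EVERY POINT

Let $A$ be any maximal monotone operator on $\mathbb R^d$, and let $J:=(I+A)^{-1}$. The graph of $A$ is parametrized by $w\mapsto(J(w),w-J(w))$. The level sets of $J$ are convex, and
$$|J(w)-J(w')|^2\le\langle J(w)-J(w'),w-w'\rangle.\tag{2.1}$$
Wherever $M=\nabla J(w)$ exists, the matrix $2M-I$ is a contraction. Hence
$$|Ma|^2\le\langle Ma,a\rangle,\qquad|M^\top a|^2\le\langle Ma,a\rangle,\tag{2.2}$$
and $\ker M=\ker M^\top=(\operatorname{ran}M)^\perp$. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}M$, and put $\Pi^\perp:=I-\Pi$. The linear map
$$L:=(M|_{\operatorname{ran}M})^{-1}-I$$
is monotone on $\operatorname{ran}M$.

**Definition 2.1.** Let $\bar u=J(w)$, $\bar g=w-J(w)$, and $0<\tau_k\to0$. Random pairs $(\delta_k,h_k)$ with $\bar g+h_k\in A(\bar u+\delta_k)$ are *balanced at $w$ on the scale $\tau_k$* if:

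(B1) $\mathbb E|\delta_k|^2+\mathbb E\langle h_k,\delta_k\rangle+|\mathbb Eh_k|^2=\mathcal O(\tau_k)$ and $\mathbb E|h_k|^2=\mathcal O(1)$.

(B2) $\mathbb E[\phi_k(\delta_k)\langle a_k,h_k\rangle]\to0$ for all unit vectors $a_k$ with $\mathbb E|\langle a_k,\delta_k\rangle|=\mathcal O(\tau_k)$ and all $\phi_k:\mathbb R^d\to[-1,1]$ with $\tau_k\operatorname{Lip}\phi_k\to0$.

The force $h_k$ itself need not be small. Condition (B2) says that it averages out locally in each direction in which the position is confined to a layer of thickness $\tau_k$.

**Theorem 2.1** (Averaging Theorem)**.** *There is a Borel set $\mathcal N_A\subset\mathbb R^d$ of Lebesgue measure zero with the following property. If $w\notin\mathcal N_A$, then $J$ is differentiable at $w$, and every sequence balanced at $w$ on the scale $\tau_k$ satisfies*
$$\mathbb E|\Pi^\perp\delta_k|+\big|\mathbb E[\Pi h_k-L\Pi\delta_k]\big|=o(\sqrt{\tau_k}).$$

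We need two lemmas. With $\mathbb B$ the closed unit ball, define the *sections*
$$Q(w,t):=\{a\in\mathbb B:\langle J(w+a)-J(w-a),a\rangle\le t\},\qquad K(w,t):=\operatorname{conv}Q(w,t).$$
They are compact, symmetric, increasing in $t\ge0$, and contain $\min(1,\sqrt{t/2})\mathbb B$. By monotonicity along lines, for $\lambda\ge1$,
$$|a|\le\lambda\ \text{ and }\ \langle J(w+a)-J(w-a),a\rangle\le\lambda t\quad\Longrightarrow\quad a/\lambda\in Q(w,t).\tag{2.3}$$

**Lemma 2.1** (Comparison of Sections)**.** *Let $t>0$, $K=K(w,t)$, and $\theta:=1/(192d^2)$.*

*(a) There is a skew-symmetric matrix $Y$ such that $|\langle J(w+b)-J(w)-Yb,a\rangle|\le24dt$ for all $a\in K$ and $b\in\frac1{2d}K$.*

*(b) If $w'\in w+\theta K$, then $K\subset48d\,Q(w',t)$ and $K(w',t)\subset48d\,K$.*

*Proof.* (a) Among the matrices with columns in $Q(w,t)$, let $T$ maximize $|\det T|$. By Cramer's rule, $K\subset T[-1,1]^d$. The map $\tilde J(z):=t^{-1}T^\top(J(w+Tz)-J(w))$ is monotone.

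For a sign $s$, put $\alpha_{ij}^s:=s\langle\tilde J(se_j),e_i\rangle$. Then $\alpha_{ii}^\pm\ge0$ and $\alpha_{ii}^++\alpha_{ii}^-\le1$. For $i\ne j$, the four numbers
$$\langle\tilde J(se_i)-\tilde J(s'e_j),se_i-s'e_j\rangle=\alpha_{ii}^s+\alpha_{jj}^{s'}-ss'(\alpha_{ji}^s+\alpha_{ij}^{s'})$$
are non-negative and have sum at most $4$. Hence $|\alpha_{ji}^s+\alpha_{ij}^{s'}|\le4$.

Let $\tilde Y$ be skew-symmetric with $\tilde Y_{ij}=\alpha_{ij}^+$ for $i<j$. Then $R:=\tilde J-\tilde Y$ is monotone, and $|R(\pm e_j)|_\infty\le8$. For $|z|_1\le\frac12$,
$$\pm R_j(z)\le\langle R(z),z\rangle+\langle R(\pm e_j),\pm e_j-z\rangle\le\tfrac12|R(z)|_\infty+12.$$
Thus $|R(z)|_\infty\le24$. This gives (a), since $|T^{-1}a|_1\le d$ for $a\in K$.

(b) Let $w'\in w+\frac1{4d}K$ and $b\in\frac1{4d}K$. By (a), $\langle J(w'+b)-J(w'-b),b\rangle\le12t$, so (2.3) gives $K\subset48d\,Q(w',t)$. If $w'\in w+\theta K$, it follows that $w\in w'+\frac1{4d}K(w',t)$, and we may exchange $w$ and $w'$. □

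An *$r$-cell of height $t>0$* is a set $\Gamma=w'+\theta(K(w',t)\cap r\mathbb B)$. We write $j\Gamma$ for its dilate about $w'$.

**Lemma 2.2** (Density in Cells)**.** *Let $E\subset\mathbb R^d$ be compact. There are $r_j\in(0,1]$ with $r_j\to0$ such that the following holds for almost every $w\in E$. For all large $j$, every $r_j$-cell $\Gamma$ with $w\in j\Gamma$ satisfies $\operatorname{vol}(\Gamma\setminus E)\le\operatorname{vol}(\Gamma)/j$.*

*Proof.* Fix $j$ and $r$. Call an $r$-cell bad if $j\Gamma$ meets $E$ and the inequality fails. Bad cells lie in the $2jr$-neighborhood $E_{2jr}$ of $E$. Let $O_j$ be the union of the interiors of $2j\Gamma$ over all bad cells.

A compact subset of $O_j$ is covered by finitely many of these interiors. From the corresponding cells, select disjoint ones greedily, in order of decreasing height. Each cell $\Gamma_1$ of the finite family, with parameters $(w_1,t_1)$, meets a selected cell $\Gamma_2$ with $t_2\ge t_1$. Applying Lemma 2.1(b) at a common point gives $K(w_1,t_1)\subset(48d)^2K(w_2,t_2)$. Hence $2j\Gamma_1\subset c_dj\Gamma_2$, where $c_d$ depends only on $d$. Summing over the selected cells, we obtain
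$$\operatorname{vol}(O_j)\le j(c_dj)^d\operatorname{vol}(E_{2jr}\setminus E).$$
Choose $r=r_j\le1/j$ so that the right-hand side is at most $2^{-j}$, and apply the Borel–Cantelli lemma. □

*Proof of Theorem 2.1.* The proof has seven steps.

**Step 1 (the null set).** By (2.1), $Q(w,0)=\{a\in\mathbb B:J(w\pm a)=J(w)\}$, a convex set. Put
$$V(w):=\operatorname{span}Q(w,0),\qquad\Phi(w):=\{a\in V(w):J(w+a)=J(w)\}.$$
These are the unions over $j\in\mathbb N$ of $jQ(w,0)$ and of $\{a:J(w+a)=J(w)=J(w-a/j)\}$, respectively. The latter sets have closed graphs in $w$. So the distances from a fixed point to $Q(w,0)$, $V(w)$, and $\Phi(w)$ are Borel functions of $w$.

By the theorems of Rademacher and Lusin, almost all of $\mathbb R^d$ is covered by countably many compact sets $E$ such that:

- $\nabla J$ exists on $E$, and its restriction to $E$ is continuous and of constant rank;
- the restriction of $\Phi$ to $E$ is lower semicontinuous;
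- $V(w)\cap r_E\mathbb B\subset Q(w,0)$ on $E$, for some $r_E>0$.

On $E$ we have $|\Pi b|\le c|Mb|$ uniformly, so (2.2) gives
$$\langle Ma,b\rangle^2\le c\,\langle Ma,a\rangle\langle Mb,b\rangle\quad\text{for }M\in\nabla J(E).\tag{2.4}$$

Let $\mathcal N_A$ be a Borel null set containing the uncovered points and the exceptional points of Lemma 2.2 for each $E$. Fix $w\in E\setminus\mathcal N_A$ and a balanced sequence. After translations, $w=J(w)=0$. From now on $M=\nabla J(0)$. It suffices to prove the conclusion along a subsequence of any given subsequence.

**Step 2 (normalization).** Let $a_{k,i}$ be the unit principal directions of the John ellipsoid of $K(0,\tau_k)$, and let $\lambda_{k,i}\in[c\sqrt{\tau_k},1]$ be its semi-axes. After passing to a subsequence and rotating coordinates, $a_{k,i}\to e_i$, and each index $i$ is of one of three types:

- $\lambda_{k,i}/\sqrt{\tau_k}$ is bounded, in which case we replace $\lambda_{k,i}$ by $\sqrt{\tau_k}$;
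- $\lambda_{k,i}/\sqrt{\tau_k}\to\infty$ and $\lambda_{k,i}\to0$;
- $\lambda_{k,i}$ is bounded away from zero, in which case we replace it by $1$.

Let $U,W,V$ be the corresponding coordinate subspaces, and write $z=z_U+z_W+z_V$. Define $T_ke_i:=\lambda_{k,i}a_{k,i}$. Lemma 2.1(b), with $w'=w$, shows that
$$c\,\mathbb B\subset T_k^{-1}Q(0,\tau_k)\subset T_k^{-1}K(0,\tau_k)\subset c^{-1}\mathbb B.\tag{2.5}$$
Moreover, $T_k\to P_V$ and $\sqrt{\tau_k}\,T_k^{-1}\to P_U$.

Since $K(0,\tau_k)\to Q(0,0)$ in the Hausdorff metric, $V=V(0)$. By differentiability and (2.2), $Ma=0$ if and only if, for every $s>0$, we have $s\sqrt{\tau_k}\,a\in Q(0,\tau_k)$ for large $k$. By (2.5), this is equivalent to $a_U=0$. Thus $U=\operatorname{ran}M$. Put $M_0:=M|_U$.

The rescaled maps $J_k(z):=\tau_k^{-1}T_k^\top J(T_kz)$ satisfy
$$|(J_k(z)-J_k(z'))_U|^2\le\langle J_k(z)-J_k(z'),z-z'\rangle.\tag{2.6}$$

**Step 3 (density and compactness).** Call $z\in V^\perp$ *admissible* if the sets $T_k^{-1}K(T_kz,\tau_k)$ lie between two fixed balls about the origin. For such $z$, consider the $r_j$-cell $\Gamma$ with center $T_kz$ and height $\tau_k$. For fixed $j$ and large $k$, the set $T_k^{-1}\Gamma-z$ lies between $cD_j$ and $c^{-1}D_j$, where
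$$D_j:=\{z':|z'_U+z'_W|_\infty\le1,\ |z'_V|\le r_j\}$$
and $c$ does not depend on $j$. For large $j$, therefore, $0\in j\Gamma$. By Lemma 2.2, the proportion of $z+cD_j$ lying outside $T_k^{-1}E$ is $\mathcal O(1/j)$.

Fubini's theorem and a diagonal choice of $j$ now give a cube $\mathcal Q\subset V^\perp$ centered at $z$, and vectors $\zeta_k\in V$ with $\zeta_k\to0$, such that
$$\operatorname{vol}_{V^\perp}\{z'\in\mathcal Q:T_k(z'+\zeta_k)\notin E\}\to0.\tag{2.7}$$
We can also require that $J_k$ be differentiable at almost every point of $\mathcal Q+\zeta_k$.

Next we exclude large rotations, which cannot occur for subdifferentials. By Lemma 2.1(a), $J_k=Y_k+R_k$, where $Y_k$ is skew-symmetric and the monotone maps $R_k$ are uniformly bounded on $\theta T_k^{-1}K(0,\tau_k)$. The map $I+R_k$ is injective, and all singular values of its derivative are at least $1$. The area formula therefore bounds the integral of $\|I+\nabla R_k\|$ over this set, uniformly in $k$.

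The origin is admissible. Taking one fixed large $j$ above, we see that $T_k^{-1}E$ meets this set in measure bounded away from zero. So there are points $z_k\in T_k^{-1}E$ at which $\nabla R_k(z_k)$ is bounded. The matrix $\nabla J_k(z_k)$ has the same symmetric part, and it inherits (2.4). Hence it is bounded, and so is $Y_k$.

Thus the $J_k$ are uniformly bounded near $0$. By Lemma A.1, a subsequence converges graphically to a maximal monotone operator $\hat J$ with $0\in\mathcal D:=\operatorname{int}\operatorname{dom}\hat J$. Inequality (2.6) passes to $\hat J$.

Every $z\in O:=\mathcal D\cap V^\perp$ is admissible. Indeed, the $J_k$ are uniformly bounded near the segment $[0,z]$, so (2.3) gives a common inner ball for the rescaled sections along it. A fixed number of applications of Lemma 2.1(b) along the segment gives the outer ball.

Finally, let $z\in U$. For a large fixed $s\ge1$ and large $k$, we have $T_kz\in\frac1{2d}K(0,s\tau_k)$. By Lemma 2.1(a) at height $s\tau_k$, $J_k$ differs from a linear map by a bounded amount on a set containing both $z$ and a fixed ball about $0$. Since the $J_k$ are bounded near $0$, these linear maps are bounded, and so is $J_k(z)$. Hence $U\subset\operatorname{dom}\hat J$, and $O=U\times O_W$ for a convex open set $O_W\subset W$.

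**Step 4 (linearity on the slice).** The map $P_{V^\perp}\hat J$ is monotone on $O$, hence single-valued almost everywhere. Denote its components by $\alpha\in U$ and $\beta\in W$. By (2.6), $\alpha$ is single-valued and continuous everywhere on $O$.

On a cube as in (2.7), put $(\alpha_k,\beta_k):=P_{V^\perp}J_k(\cdot+\zeta_k)$. These maps converge to $(\alpha,\beta)$ boundedly and almost everywhere. By (2.2), $N_k:=\nabla J_k(\cdot+\zeta_k)$ satisfies
$$|P_UN_ke_i|^2+|P_UN_k^\top e_i|^2\le2\langle N_ke_i,e_i\rangle.$$
For $e_i\in V^\perp$, the right-hand side has bounded integral over $\mathcal Q$, by integration along lines. Thus $\partial_U\alpha_k$, $\partial_W\alpha_k$, and $\partial_U\beta_k$ are bounded in $L^2(\mathcal Q)$.

Off the exceptional set in (2.7), $\partial_U\alpha_k\to M_0$ uniformly, and $N_k$ has rank $\dim U$. For $b\in W$, the vector $b-(\partial_U\alpha_k)^{-1}(\partial_W\alpha_k)b$ is annihilated by $P_UN_k$. By the rank condition it is annihilated by $N_k$, and hence by $N_k^\top$. Therefore
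$$(\partial_U\beta_k)^\top=(\partial_U\alpha_k)^\top(\partial_U\alpha_k)^{-1}\partial_W\alpha_k$$
off that set. The $L^2$ bounds and (2.7) allow us to pass to weak limits:
$$\partial_U\alpha=M_0,\qquad(\partial_U\beta)^\top=M_0^\top M_0^{-1}\partial_W\alpha\quad\text{on }O.$$

It follows that
$$\alpha=M_0(z_U+\chi(z_W)),\qquad\beta=\beta_0(z_W)+\nabla\chi(z_W)^\top M_0z_U,$$
with $\chi\in W^{1,2}_{\rm loc}$ continuous and $\chi(0)=0$. By monotonicity in a direction $b\in W$, the distribution $\partial_b\langle\beta_0,b\rangle+\langle\partial_b^2\chi,M_0z_U\rangle$ on $O_W$ is non-negative for every $z_U\in U$. This forces $\partial_b^2\chi=0$. So $\chi$ is linear, and
$$\alpha(z)=\hat Mz:=M_0(z_U+\chi z_W),\qquad\beta(z)=\beta_0(z_W)+\chi^\top M_0z_U\quad\text{a.e.},\tag{2.8}$$
with $\beta_0$ locally bounded. The first identity holds everywhere on $O$.

**Step 5 (first moments).** Put
$$Z_k:=T_k^{-1}(\delta_k+h_k),\qquad Z_k^*:=J_k(Z_k)=\tau_k^{-1}T_k^\top\delta_k.$$
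By (B1), $\mathbb E\langle Z_k^*,Z_k\rangle$ and $\mathbb EZ_k$ are bounded, and $Z_{k,U}^*$ and $Z_{k,V}$ are bounded in $L^2$. For any bounded deterministic sequence $(z_k,z_k^*)\in\operatorname{gph}J_k$, monotonicity gives
$$\langle z_k^*,Z_k\rangle+\langle z_k,Z_k^*\rangle\le\langle Z_k^*,Z_k\rangle+\langle z_k^*,z_k\rangle.\tag{2.9}$$
Taking $z_k=\pm ce_i$ shows that $\mathbb EZ_k^*$ is bounded. The left-hand side of (2.9) thus always has bounded mean, and its positive part is bounded in $L^1$. So it is bounded in $L^1$.

Choose finitely many points spanning the linear hull of $\operatorname{gph}\hat J$, and approximate them by $(z_k^j,z_k^{j*})\in\operatorname{gph}J_k$. We claim that, for large $k$,
$$|z|+|z^*|\le c\Big(|z_V|+\sum_j|\langle z_k^{j*},z\rangle+\langle z_k^j,z^*\rangle|\Big)\quad\text{whenever }\langle z,z^*\rangle\ge0.$$
Otherwise, there is $(z,z^*)\ne0$ with $z_V=0$, $\langle z,z^*\rangle\ge0$, and
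$$\langle y^*,z\rangle+\langle y,z^*\rangle=0\quad\text{for all }(y,y^*)\in\operatorname{gph}\hat J.$$
Every real multiple of $(z,z^*)$ is then monotonically related to the graph, and so belongs to it. This gives $\langle z,z^*\rangle=0$ and $\mathbb Rz\subset\mathcal D$. Also $z\ne0$, since $\hat J(0)$ is bounded.

The last display now shows that $\langle J_k(sz),z\rangle\to0$ for each $s\in\mathbb R$. As $T_kz\to0$, we get $sT_kz\in Q(0,\tau_k)$ for large $k$. For large $s$, this contradicts (2.5) and proves the claim. Consequently,
$$\mathbb E(|Z_k|+|Z_k^*|)=\mathcal O(1).\tag{2.10}$$

**Step 6 (averaging along level sets).** Along a subsequence, $(Z_k,Z_k^*)$ converges in law to an integrable pair $(Z,Z^*)\in\operatorname{gph}\hat J$. Since $J(T_kZ_k)=\delta_k\to0$, we have $Z_V\in\Phi(0)$ almost surely.

Put $\Xi:=P_{V^\perp}Z^*$. Let $e_i\in V$, and let $\phi$ be Lipschitz with $|\phi|\le1$. By (2.10), condition (B2) applies with $a_k=a_{k,i}$ and $\phi_k(\delta)=\phi(\tau_k^{-1}P_{V^\perp}T_k^\top\delta)$. Since $Z_{k,V}$ is bounded in $L^2$, we obtain
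$$\mathbb E[Z_V\mid\Xi]=0.\tag{2.11}$$

Fix $z\in O$. By (2.7), there are $z_k\to z$ with $w_k:=T_kz_k\in E$, and $w_k\to0$. Step 1 and Lemma 2.1(b) give
$$V(w_k)\cap r_E\mathbb B\subset K(w_k,\tau_k)\subset cT_k\mathbb B.$$
Along a subsequence, therefore, $T_k^{-1}P_{V(w_k)}$ converges to a matrix $\Theta$, and $J_k(z_k)\to z^*\in\hat J(z)$.

Each $a\in\Phi(0)$ is a limit of points $a_k\in\Phi(w_k)$. These satisfy $J_k(z_k+T_k^{-1}a_k)=J_k(z_k)$ and $T_k^{-1}a_k\to\Theta a$. Hence $z^*\in\hat J(z+\Theta a)$ and $P_V\Theta a=a$. Taking $a=Z_V$ in the limit form of (2.6), we find
$$|Z_U^*-\hat Mz|^2\le\langle\Xi-z^*,Z-z-\Theta Z_V\rangle.$$
Here $Z_V^*$ has dropped out, because the second factor has no $V$-component.

Let $\bar Z:=\mathbb E[Z\mid\Xi]$, which lies in $\overline{\mathcal D}\cap V^\perp$. Conditioning on $\Xi$ and using (2.11) gives
$$|Z_U^*-\hat Mz|^2\le\langle\Xi-z^*,\bar Z-z\rangle.$$
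Almost surely, this holds for all $z$ in a countable dense subset of $O$. By local boundedness, it then holds for every $z\in O$ with some $z^*\in\hat J(z)$. Take $z=s\bar Z$ with $s\uparrow1$. Since $\langle z^*,z\rangle\ge0$, the right-hand side is at most $(1-s)\langle\Xi,\bar Z\rangle$. Thus $Z_U^*=\hat M\bar Z$, and so $\mathbb EZ_U^*=\mathbb E\hat MZ$.

**Step 7 (convergence of the means).** Let $b\in U$ be a unit vector and let $R>0$. By (2.8) and closedness of the graph, there is $z^*\in\hat J(RM_0^{-1}b)$ with $z_U^*=Rb$ and $|z_W^*-R\chi^\top b|\le c$, where $c$ does not depend on $R$. Approximating this point in (2.9) gives, for large $k$,
$$R\langle b,M_0^{-1}\hat MZ_k\rangle\le\langle Z_k^*,Z_k\rangle+c(|Z_k|+|Z_k^*|)+c_R(1+|Z_{k,V}|+|Z_{k,U}^*|).$$
The first two terms on the right are bounded in $L^1$ independently of $R$, and the last is bounded in $L^2$. Since $b$ and $R$ are arbitrary, $\hat MZ_k$ is uniformly integrable. Step 6 therefore gives $\mathbb EZ_{k,U}^*-\hat M\mathbb EZ_k\to0$.

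By (2.10), $\delta_k/\sqrt{\tau_k}-Z_{k,U}^*\to0$ in $L^1$, which proves the estimate for $\Pi^\perp\delta_k$. By (B1), $\mathbb EZ_k=P_U\mathbb E(\delta_k+h_k)/\sqrt{\tau_k}+o(1)$. Hence
$$\mathbb E\delta_k-M\,\mathbb E(\delta_k+h_k)=o(\sqrt{\tau_k}).$$
Applying $(I+L)\Pi$ gives the remaining estimate. □

## 3. MEAN-SQUARE EXPANSION AND ASYMPTOTIC NORMALITY

A Borel subset of $H$ is *Gaussian null* if it is null for every nondegenerate Gaussian measure on $H$. In $\mathbb R^d$, this means Lebesgue null. We write $S(v)$ for the solution of (1.1), and $s_{j,n}:=\sum_{j<i<n}t_i$.

**Theorem 3.1** (Mean-Square Expansion)**.** *Suppose that:*

(T1) *$G:H\to H$ is Lipschitz continuous and strongly monotone with modulus $\mu>0$.*

(T2) *$B$ is monotone, has a closed graph and non-empty convex values on $C_0$, and satisfies $|f|\le\kappa(1+|u|)$ for $f\in B(u)$.*

*Then there is a Gaussian null set $\mathcal N\subset H$, depending only on $G$, $B$, and $C_0$, such that the following holds for $v\notin\mathcal N$.*

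*(a) $S$ is Gâteaux differentiable at $v$. Let $\mathcal U$ be the closure of the range of $S'(v)$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. Then $S'(v)=\Lambda^{-1}\Pi$, where $-\Lambda$ generates a strongly continuous semigroup on $\mathcal U$ with $\|e^{-s\Lambda}\|\le e^{-\mu s}$.*

*(b) Put $\bar u:=S(v)$ and $\bar g:=v-G(\bar u)$. Suppose further that:*

(T3) *$t_n=t_0n^{-p}$ with $t_0>0$ and $0<p\le1$. Moreover $\gamma<\mu$, where $\gamma:=0$ for $p<1$ and $\gamma:=1/(2t_0)$ for $p=1$.*

(T4) *$\xi_n$ is $\mathscr F_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathscr F_n]=0$, and the laws of the $\xi_n$ are tight in $H$. For some $\sigma\in L^2(X)$, we have $\mathbb E[|\xi_n(x)|^4\mid\mathscr F_n]\le\sigma(x)^4$ almost everywhere.*

(T5) *$\bigcup_nH_n$ is dense in $H$.*

*If the meshes satisfy*
$$\|\bar u-P_n\bar u\|+\|\bar g-P_n\bar g\|=o(\sqrt{t_n}),\tag{3.1}$$
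*then the iterates (1.2) satisfy*
$$\mathbb E\Big\|u_n-\bar u+\sum_{j<n}t_je^{-s_{j,n}\Lambda}\Pi\xi_j\Big\|^2=o(t_n).\tag{3.2}$$

**Remark 3.1** (On the Hypotheses)**.** The closedness and convexity in (T2) are not restrictions, since one may close the graph of $B$ and convexify its values. Under (T2), $A:=B+N_{C_0}$ is maximal monotone, because $I+A$ is onto by Kakutani's theorem and coercivity. Problem (1.1) reads $\bar g(x)\in A(\bar u(x))$ a.e., so $S$ is well defined and $1/\mu$-Lipschitz. For $H_n=H=\mathbb R^d$, tightness, (T5), and (3.1) are automatic. If the left-hand side of (3.1) is $\mathcal O(n^{-r})$, then $2r>p$ suffices.

The first lemma transfers Theorem 2.1 to function spaces.

**Lemma 3.1** (Generic Right-Hand Sides)**.** *Assume (T1) and (T2), and put $w(v):=S(v)+v-G(S(v))$. For all $v$ outside a Gaussian null set:*

*(i) $w(v)(x)\notin\mathcal N_A$ for almost every $x$. Let $M(x),\Pi(x),L(x)$ be the associated matrices.*

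*(ii) Theorem 3.1(a) holds, and $\Pi$ is multiplication by $\Pi(x)$.*

*(iii) There is a bounded linear map $G':\mathcal U\to H$ such that $s^{-1}(G(\bar u+sh)-G(\bar u))\to G'h$ as $s\to0$, uniformly on compact subsets of $\mathcal U$. Moreover, $\Lambda=L+\Pi G'$, where $L$ is the possibly unbounded operator of multiplication by $L(x)$.*

*Proof.* By Lemma A.3, the Gâteaux derivatives $D:=S'(v)$ and $D_1:=(G\circ S)'(v)$ exist outside a Gaussian null set. They satisfy
$$\langle h-D_1h,Dh\rangle\ge0,\qquad\langle D_1h,Dh\rangle\ge\mu\|Dh\|^2,\qquad\|D_1h\|\le c\|Dh\|.$$
For $s\in[0,1]$, put $\mathcal W_s:=I+s(D-D_1)$. Then $\langle\mathcal W_sh,Dh\rangle\ge\min(\mu,1)\|Dh\|^2$, which gives $\|h\|\le c\|\mathcal W_sh\|$ uniformly in $s$. By the method of continuity, $\mathcal W:=\mathcal W_1=w'(v)$ is invertible.

Fix a nondegenerate Gaussian measure, with covariance eigenbasis $\{\varphi_i\}$. On any affine subspace parallel to $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$, the map $v\mapsto w(v)$ is Lipschitz. So $v\mapsto w(v)(x)$ belongs to $W^{1,2}_{\rm loc}$ on that subspace for almost every $x$, with partial derivatives $(\mathcal W\varphi_i)(x)$. By Lemma A.3 and Fubini's theorem, the pairs $(v,x)$ for which
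$$w(v)(x)\in\mathcal N_A\quad\text{and}\quad\operatorname{span}\{(\mathcal W\varphi_i)(x):i\le N\}=\mathbb R^d$$
form a null set for the product of the Gaussian measure and $m$. Since $\mathcal W$ is onto, for almost every $x$ the second condition holds for some $N$. This proves (i).

Differentiating $S(v)=J\circ w(v)$ and using dominated convergence gives $D=M\mathcal W$. Hence $\mathcal U=\{u\in H:u(x)\in\operatorname{ran}M(x)\text{ a.e.}\}$. The formula $G'Dh:=D_1h$ defines a bounded operator, which extends to $\mathcal U$. Because $G$ is Lipschitz, its difference quotients converge on $\operatorname{ran}D$, and then uniformly on compact subsets of $\mathcal U$.

The operator $L$ is linear and maximal monotone on $\mathcal U$, and $\Pi G'-\mu I$ is bounded and monotone. This gives the semigroup bound for $\Lambda:=L+\Pi G'$. Finally, $\Pi\mathcal W=(I+L)D$ and $\mathcal W=I+D-G'D$ yield $\Lambda D=\Pi$. □

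For such $v$, define the linear scheme
$$\ell_1:=0,\qquad\ell_{n+1}:=(I+t_nL)^{-1}\big(\ell_n-t_n\Pi(G'\ell_n+\xi_n)\big).\tag{3.3}$$

**Lemma 3.2** (The Linear Scheme)**.** *Under (T3) and (T4), the sequence $\ell_n/\sqrt{t_n}$ is tight and bounded in $L^4(\Omega;H)$, and*
$$\mathbb E\Big\|\ell_n+\sum_{j<n}t_je^{-s_{j,n}\Lambda}\Pi\xi_j\Big\|^2=o(t_n).$$

*Proof.* Put $R_i:=(I+t_iL)^{-1}(I-t_i\Pi G')$ and $\Psi_{j,n}:=R_{n-1}\cdots R_{j+1}(I+t_jL)^{-1}$. Then $\ell_n=-\sum_{j<n}t_j\Psi_{j,n}\Pi\xi_j$. Since $\|R_i\|^2\le1-2\mu t_i+ct_i^2$, for every $\mu'\in(\gamma,\mu)$ we have
$$\|\Psi_{j,n}\|\le ce^{-\mu's_{j,n}},\qquad\sum_{j<n}t_j^2e^{-2\mu's_{j,n}}=\mathcal O(t_n).\tag{3.4}$$
The second estimate follows from Lemma A.2. Minkowski's inequality gives $\mathbb E[\|\xi_j\|^4\mid\mathscr F_j]\le\|\sigma\|^4$, and Burkholder's inequality gives the $L^4$ bound.

Using (3.4) with two values of $\mu'$, we see that the terms with $s_{j,n}>T$ contribute at most $\varepsilon(T)t_n$ to the second moment, where $\varepsilon(T)\to0$ as $T\to\infty$. The same holds for the sum with the semigroup.

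For $h\in\operatorname{dom}\Lambda$, we have $R_ih=h-t_i(I+t_iL)^{-1}\Lambda h$. Hence $(R_i-e^{-t_i\Lambda})e^{-s\Lambda}h=o(t_i)$ uniformly for $s\le T$. By telescoping and density, $\Psi_{j,n}h-e^{-s_{j,n}\Lambda}h\to0$, uniformly for $s_{j,n}\le T$ and $h$ in compact sets.

The expansion now follows from the orthogonality, tightness, and $L^4$ bound of the noise. So does tightness, since $\{e^{-s\Lambda}h:s\le T,\ h\in\mathcal K\}$ is compact for compact $\mathcal K\subset\mathcal U$. □

*Proof of Theorem 3.1.* Let $\mathcal N$ be the null set of Lemma 3.1, which gives (a). We prove (b) in five steps, regarding $H$-valued random variables as functions on $\Omega\times X$.

**Step 1 (energy estimates).** Put $\delta_n:=u_n-\bar u$ and
$$b_n:=P_n(G(u_n)-G(\bar u))+(I-P_n)\bar g,\qquad q_n:=f_n-\bar g+b_n+\xi_n.$$
Let $y_1:=u_1$ and $y_{n+1}:=u_n-t_nq_n$, so that $u_n(x)=P_{C_0}y_n(x)$. With $h_n:=f_n-\bar g+(y_n-u_n)/t_n$, we have, pointwise,
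$$\bar g+h_n\in A(u_n),\qquad y_{n+1}=y_n-t_n(h_n+b_n+\xi_n),\qquad|y_{n+1}-u_{n+1}|\le t_n|q_n|.\tag{3.5}$$
Monotonicity gives $\langle f_n-\bar g,\delta_n\rangle\ge0$ and $\langle h_n,\delta_n\rangle\ge0$. Expanding squares yields the pointwise inequalities
$$|\delta_{n+1}|^2\le|\delta_n|^2-2t_n\langle b_n+\xi_n,\delta_n\rangle+t_n^2|q_n|^2,\tag{3.6}$$
$$|y_{n+1}-\bar u|^2\le|y_n-\bar u|^2-2t_n\langle h_n+b_n+\xi_n,\delta_n\rangle+t_n^2|q_n|^2,\tag{3.7}$$
$$|\ell_{n+1}|^2\le|\ell_n|^2-2t_n\langle G'\ell_n+\xi_n,\ell_n\rangle+t_n^2|G'\ell_n+\xi_n|^2.\tag{3.8}$$
Since $u_n\in H_n$, condition (3.1) gives $\langle b_n,\delta_n\rangle_H\ge\mu\|\delta_n\|^2-o(\sqrt{t_n})\|\delta_n\|$. Integrating (3.6) and applying Lemma A.2, we obtain
$$\mathbb E\|\delta_n\|^2+\mathbb E\|b_n\|^2=\mathcal O(t_n),\qquad\mathbb E\|q_n\|^2=\mathcal O(1).$$

For large $k$, let $n_k$ be the largest index such that $I_k:=\{n_k,\dots,k-1\}$ satisfies $\sum_{I_k}t_n\ge1$. Then $t_{n_k}/t_k\to e^{2\gamma}$. The functions
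$$\mathcal M_k(x):=\mathbb E\Big[\frac{|y_{n_k}-u_{n_k}|^2}{t_k^2}+\frac{|\delta_{n_k}|^2+|\ell_{n_k}|^2}{t_k}+\sum_{I_k}\frac{t_n}{t_k}\big(|\delta_n|^2+|b_n|^2+|G'\ell_n|^2\big)\Big](x)$$
are bounded in $L^1(X)$.

In Steps 2 and 3, we fix $x$ outside a null set, with $w(v)(x)\notin\mathcal N_A$, and a subsequence along which $\mathcal M_k(x)$ is bounded. We suppress $x$, so $L$ and $\Pi$ are fixed matrices. Uniformly on the window,
$$\mathbb E(|q_n|^2+|h_n|^2)=\mathcal O(1),\qquad\mathbb E|y_n-u_n|^2=\mathcal O(t_k^2).$$
Summing (3.7) and (3.8) and applying the Burkholder–Davis–Gundy inequality gives
$$\mathbb E\max_{n_k\le n\le k}\big(|y_n-\bar u|^2+|\ell_n|^2\big)+\mathbb E\sum_{I_k}t_n\langle h_n,\delta_n\rangle=\mathcal O(t_k).\tag{3.9}$$

**Step 2 (the iterates are balanced).** Let $I_k'\subset I_k$ be intervals with $\sum_{I_k'}t_n\ge\frac12$, and let $\mathcal E_k$ be events with probabilities bounded away from zero. Draw $\omega$ from $\mathbb P(\cdot\mid\mathcal E_k)$, and independently draw $n\in I_k'$ with probability proportional to $t_n$. We claim that $(\delta_n(\omega),h_n(\omega))$ is balanced on the scale $t_k$.

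Write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal E_k]$. On non-negative variables, $\mathbb E_k\le c\,\mathbb E$. By (3.5) and (3.9), $\sum_{I_k'}t_nh_n=\mathcal O(\sqrt{t_k})$ in $L^2$. Together with Step 1, this gives (B1).

Let $a_k,\phi_k$ be as in (B2). Then $\sum_{I_k'}\mathbb E_k|\langle a_k,y_n-\bar u\rangle|=\mathcal O(1)$. Fix $N\in\mathbb N$ and choose a residue class modulo $N$ on which this sum is $\mathcal O(1/N)$. Its members cut $I_k'$ into blocks of length $N$, leaving at most $2N$ indices. Consider
$$\mathbb E_k\sum_{I_k'}t_n\phi_k(\delta_n)\langle a_k,h_n\rangle.$$
The leftover indices contribute $\mathcal O(Nt_k)$. Replacing $\phi_k(\delta_n)$ by its value at the start of each block costs $\mathcal O(Nt_k\operatorname{Lip}\phi_k)=o(1)$. On a block starting at $i$,
$$\sum t_n\langle a_k,h_n\rangle=\langle a_k,y_i-y_{i+N}\rangle-\sum t_n\langle a_k,b_n\rangle-\sum t_n\langle a_k,\xi_n\rangle.$$
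Summed in absolute value over the blocks, the three terms have expectations $\mathcal O(1/N)$, $\mathcal O(\sqrt{t_k})$, and $\mathcal O(N^{-1/2})$. Letting $k\to\infty$ and then $N\to\infty$ proves (B2).

We deduce from Theorem 2.1 that
$$\mathbb E\sum_{I_k}t_n|\Pi^\perp\delta_n|=o(\sqrt{t_k}),\qquad\max_{j\in I_k}\mathbb E\Big|\sum_{n=j}^{k-1}t_n(\Pi h_n-L\Pi\delta_n)\Big|=o(\sqrt{t_k}).\tag{3.10}$$
The first estimate is the case $\mathcal E_k=\Omega$. In the second, each sum is a sum over an interval $I_k'$ as above, or a difference of two such sums. These are $\mathcal O(\sqrt{t_k})$ in $L^2$. If they were not $o(\sqrt{t_k})$ in $L^1$, then along a subsequence some signed coordinate would exceed $c\sqrt{t_k}$ on events $\mathcal E_k$ of probability at least $c$. Conditioning on these events contradicts Theorem 2.1.

**Step 3 (a pointwise relative energy inequality).** Put $\rho_n:=\delta_n-\ell_n$ and $\tilde b_n:=b_n-G'\ell_n$. For any sequence $j_k\in I_k$, define
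$$\Delta_k:=\frac1{t_k}\Big(|\rho_k|^2-|\rho_{j_k}|^2+2\sum_{n=j_k}^{k-1}t_n\langle\tilde b_n,\rho_n\rangle\Big).$$
We show that $\Delta_k^+\to0$ in probability. Let
$$r_n:=\Pi\rho_k+\sum_{i=n}^{k-1}t_i(L\Pi\rho_i+\Pi\tilde b_i).$$
The noise cancels when (3.3) is subtracted from the $\Pi$-component of (3.5). Since $\ell_{i+1}-\ell_i=\mathcal O(t_k)$ in $L^2$, (3.10) gives
$$\max_n\mathbb E|\Pi\rho_n-r_n|=o(\sqrt{t_k}),\qquad\mathbb E\sum_{I_k}t_n|\rho_n-r_n|=o(\sqrt{t_k}).$$
By (3.9), $\max_n|\rho_n-r_n|=\mathcal O_{\mathbb P}(\sqrt{t_k})$. Hence $\sum_{I_k}t_n|\rho_n-r_n|^2=o_{\mathbb P}(t_k)$. Summing the expansions of $|r_{n+1}|^2-|r_n|^2$ and using the monotonicity of $L$, we obtain
$$t_k\Delta_k\le|\Pi^\perp\delta_k|^2+o_{\mathbb P}(t_k).$$

It remains to bound the term at the endpoint. Given $\varepsilon\in(0,1)$, use (3.10) to choose $n\in I_k$ with $\sum_{i=n}^{k-1}t_i\le\varepsilon$ and $\mathbb E|\Pi^\perp\delta_n|=o(\sqrt{t_k})$. By (3.5), (3.6), and (3.10),
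$$\mathbb E|\Pi(\delta_k-\delta_n)|\le(c\sqrt\varepsilon+o(1))\sqrt{t_k},\qquad\mathbb E(|\delta_k|^2-|\delta_n|^2)^+\le c\sqrt\varepsilon\,t_k.$$
Insert these estimates into the identity
$$|\Pi^\perp\delta_k|^2=|\Pi^\perp\delta_n|^2+(|\delta_k|^2-|\delta_n|^2)+(|\Pi\delta_n|^2-|\Pi\delta_k|^2).$$
Letting $\varepsilon\to0$ gives $|\Pi^\perp\delta_k|^2=o_{\mathbb P}(t_k)$.

**Step 4 (integration in space).** By Step 3, for each $R>0$ and almost every $x$,
$$\mathbf 1_{\{\mathcal M_k(x)\le R\}}\,\mathbb E\min(1,\Delta_k^+(x))\to0.$$
Since $m\{\mathcal M_k>R\}\le c/R$, we get $\Delta_k^+\to0$ in measure on $\Omega\times X$.

We next prove uniform integrability on this product space. By (3.6),
$$t_k\Delta_k\le-2\sum t_n\langle\xi_n,\delta_n\rangle+\sum t_n^2|q_n|^2+\mathcal R_k,$$
where all sums run over $j_k\le n<k$, and
$$\mathcal R_k:=\langle\ell_k,\ell_k-2\delta_k\rangle-\langle\ell_{j_k},\ell_{j_k}-2\delta_{j_k}\rangle-2\sum t_n\big(\langle b_n,\ell_n\rangle+\langle G'\ell_n,\rho_n\rangle\big).$$
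A family that is tight in $H$ and bounded in $L^4(\Omega;H)$ has uniformly integrable squares on $\Omega\times X$. This applies to $\xi_n$, $\ell_n/\sqrt{t_n}$, and $G'\ell_n/\sqrt{t_n}$. After division by $t_k$, the three terms behave as follows.

- The martingale is $\sigma(x)$ times a function bounded in $L^2(\Omega\times X)$, by (T4).
- In the second term, $|q_n|^2\le c(1+|\bar u|^2+|\bar g|^2+|\xi_n|^2+|\delta_n|^2+|b_n|^2)$, and the last two summands tend to zero in $L^1$.
- The third term is a combination, with bounded total weight, of products of an $L^2$-bounded function and a function with uniformly integrable square.

All three are therefore uniformly integrable. Hence $\mathbb E\int_X\Delta_k^+\,dm\to0$.

**Step 5 (conclusion).** By Lemmas 3.1 and 3.2, (T5), and (3.1), the quantities
$$G(\bar u+\ell_n)-G(\bar u)-G'\ell_n\qquad\text{and}\qquad(I-P_n)\rho_n=-(I-P_n)(\bar u+\ell_n)$$
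are $o(\sqrt{t_n})$ in $L^2(\Omega;H)$. With $a_n:=\mathbb E\|\rho_n\|^2$, strong monotonicity of $G$ therefore gives
$$\mathbb E\langle\tilde b_n,\rho_n\rangle_H\ge\mu a_n-o(t_n).$$
The sequence $j_k$ in Step 4 was arbitrary. So there are $\varepsilon_k=o(t_k)$ such that
$$A_j:=a_k+2\mu\sum_{n=j}^{k-1}t_na_n-\varepsilon_k\le a_j\quad\text{for all }j\in I_k.$$
For large $k$, this gives $A_{j+1}=A_j-2\mu t_ja_j\le(1-2\mu t_j)A_j$, and hence $a_k\le e^{-2\mu}a_{n_k}+\varepsilon_k$. Thus
$$\limsup_n\frac{a_n}{t_n}\le e^{-2(\mu-\gamma)}\limsup_n\frac{a_n}{t_n}.$$
The upper limit is finite by Step 1 and Lemma 3.2, so it is zero. Lemma 3.2 now gives (3.2). □

**Theorem 3.2** (Asymptotic Normality)**.** *In the setting of Theorem 3.1(b), suppose that there is a bounded self-adjoint operator $\Sigma$ on $\mathcal U$ such that*
$$\mathbb E[\langle\xi_n,h\rangle^2\mid\mathscr F_n]\to\langle\Sigma h,h\rangle\quad\text{in probability, for every }h\in\mathcal U.\tag{3.11}$$
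*Put $\mathcal V:=\int_0^\infty e^{2\gamma s}e^{-s\Lambda}\Sigma e^{-s\Lambda^*}ds$. Then*
$$\frac{u_n-\bar u}{\sqrt{t_n}}\ \xrightarrow{\ \text{law}\ }\ N(0,\mathcal V\Pi)\quad\text{in }H,\qquad\frac{\mathbb E\|u_n-\bar u\|^2}{t_n}\to\operatorname{tr}\mathcal V.$$

*Proof.* By (3.2) and Lemma 3.2, the normalized errors are tight and their squared norms are uniformly integrable. It thus suffices to find, for $h\in\mathcal U$, the limit law of
$$t_n^{-1/2}\sum_{j<n}t_j\langle\xi_j,e^{-s_{j,n}\Lambda^*}h\rangle.$$
The conditional covariances are uniformly bounded, so (3.11) holds in $L^1$, uniformly on compact sets. Moreover, $t_j/t_n-e^{2\gamma s_{j,n}}\to0$ uniformly for $s_{j,n}\le T$. Together with (3.4), this shows that the sum of the conditional variances tends to $\langle\mathcal Vh,h\rangle$. The sum of the fourth moments tends to zero, so the martingale central limit theorem [19, Corollary 3.1] applies. □

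When the multivalued term is sampled, the full noise covariance need not converge, because it can depend on the side of the kink. Its restriction to $\mathcal U$ does converge.

**Corollary 3.1** (Sampled Monotone Operators)**.** *Let $H_n=H=\mathbb R^d$, and assume (T1) and (T3). Let $\zeta_n$ be independent and identically distributed. Let $g(u,\zeta)$ be jointly measurable and monotone in $u\in C$, with $|g(u,\zeta)|\le\kappa(\zeta)$ and $\mathbb E\kappa(\zeta_1)^4<\infty$. Let $B$ be the convexified closure of $u\mapsto\mathbb Eg(u,\zeta_1)$. Then, for almost every $v$, the iterates*
$$u_{n+1}=P_C\big(u_n-t_n(G(u_n)+g(u_n,\zeta_n)-v)\big)$$
*satisfy the conclusions of Theorem 3.2 with $\Sigma=\operatorname{Cov}(\Pi g(\bar u,\zeta_1))$.*

*Proof.* Only (3.11) needs to be checked. Let $u^k\to\bar u$ in $C$, and let $\mathcal E_k$ be arbitrary events. Let $f$ be a cluster point of
$$\mathbb E\big[g(u^k,\zeta_1)\mathbf 1_{\mathcal E_k}+g(\bar u,\zeta_1)\mathbf 1_{\mathcal E_k^c}\big].$$
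Monotonicity of the samples gives $\langle\mathbb Eg(u,\zeta_1)-f,u-\bar u\rangle\ge0$ for all $u\in C$. Letting $u\to\bar u$ along segments, we get $\langle f,a\rangle\le\max_{f'\in B(\bar u)}\langle f',a\rangle$ for every $a$ tangent to $C$ at $\bar u$. By separation, $f\in A(\bar u)$.

The resolvent $J$ is constant on the convex set $\bar u+A(\bar u)$, which contains $w(v)$. Hence $\Pi$ is constant on $A(\bar u)$. It follows that
$$\mathbb E\big[\Pi(g(u^k,\zeta_1)-g(\bar u,\zeta_1))\mathbf 1_{\mathcal E_k}\big]\to0.$$
As the events are arbitrary, $\Pi g(u^k,\zeta_1)\to\Pi g(\bar u,\zeta_1)$ in $L^1$, and in $L^2$ by domination. Since $u_n\to\bar u$ in probability, (3.11) follows. □

The next two examples mark the limits of these results. In both, $C=H=H_n$, $u_1=0$, and $t_n=\frac12n^{-p}$ with $0<p<1$. Superscripts denote coordinates.

**Example 3.1** (Differentiability Is Not Sufficient)**.** In $\mathbb R^2$, let $G=I$ and $B=\partial\psi$, where $\psi(u)=\max\{|u^{(2)}|,\frac12|u^{(1)}|^2\}$.

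For small $v$, the solution $u=S(v)$ satisfies $|u^{(2)}|\le\frac12|u^{(1)}|^2$ and $v^{(1)}=(1+\vartheta)u^{(1)}$, where $\vartheta\in[0,1]$ is the weight of the quadratic branch. If $u^{(1)}\ne0$, then $1-\vartheta=|v^{(2)}-u^{(2)}|$. Hence $S$ is differentiable at $0$, with $S'(0)=\operatorname{diag}(\frac12,0)$.

Take $v=0$ and independent noise with law $N(0,\operatorname{diag}(\sigma^2,1))$. The formula of Theorem 3.2 would give $\operatorname{tr}\mathcal V=\sigma^2/4$. However, $x_n:=u_n^{(1)}$ satisfies
$$x_{n+1}=(1-t_n(1+\vartheta_n))x_n-t_n\xi_n^{(1)},$$
where $\vartheta_n\in[0,1]$ vanishes unless $|u_n^{(2)}|\le x_n^2/2$. The moment recursions give $\limsup\mathbb Ex_n^4/t_n^2\le c\sigma^4$, with an absolute constant $c$.

Given $\mathscr F_{n-1}$ and $x_n$, the variable $u_n^{(2)}$ has density at most $1/t_{n-1}$. So $\mathbb E[\vartheta_nx_n^2]\le\mathbb Ex_n^4/t_{n-1}$, and
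$$\liminf_n\mathbb Ex_n^2/t_n\ge\sigma^2/2-c\sigma^4.$$
This exceeds $\sigma^2/4$ for small $\sigma>0$.

**Example 3.2** (Nonlocal Multivalued Terms)**.** In $H=\ell^2$, let $F=I+\partial\psi$ with $\psi(u)=\sup_iu^{(i)}$. This operator is strongly monotone and has linear growth. The set of $v$ with $0<v^{(i)}\le2^{-i-1}$ for all $i\ge1$ is not Gaussian null, and $S(v)=0$ on it.

Take no noise, and select $f_n=e_{i_n}$, where $i_n$ indexes a largest coordinate of $u_n$. Such an index exists, because coordinates not yet selected are positive for $n\ge2$. Then $u_n\to0$, and
$$u_n=\sum_{j<n}\pi_{j,n}(v-e_{i_j}),\qquad\pi_{j,n}:=t_j\prod_{j<i<n}(1-t_i).$$
The indices $j$ with $s_{j,n}\le2$ number at most $2/t_n+1$, and their total weight tends to $1-e^{-2}$.

Fix $N$. Since $u_n\to0$, the total weight of all $j$ with $i_j\le N$ tends to $\sum_{i\le N}v^{(i)}$. So there is a set of at most $2/t_n+1$ coordinates beyond $N$ on which the entries of $u_n$ have sum at most $\frac12-(1-e^{-2})+o(1)<-\frac13$. By the Cauchy–Schwarz inequality,
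$$\liminf_n\frac1{t_n}\sum_{i>N}|u_n^{(i)}|^2\ge\frac1{18}\quad\text{for every }N.$$
Thus $u_n/\sqrt{t_n}$ has no norm-convergent subsequence, for every $v$ in this set.

## 4. CONCLUDING REMARKS

Under the hypotheses of Theorem 3.1, the leading error term of (1.2) depends on the variational inequality only through $S'(v)$, for almost every $v$. The selections $f_n$ do not affect it, even when they oscillate forever. The reason is a property of all maximal monotone graphs in $\mathbb R^d$ that is stronger than almost everywhere differentiability.

Three questions remain open. Example 3.2 rules out an extension to all multivalued operators in Hilbert space, but it does not settle total variation terms or general nonlocal constraints. For $p<1$, the remainder in (3.2) is too large to give a central limit theorem for Polyak–Ruppert averages. Finally, the vanishing regularization studied in [1] would require estimates over windows of growing length, which Theorem 2.1 does not provide.

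## APPENDIX A. AUXILIARY LEMMAS

The following known results are used above.

**Lemma A.1** (Graphical Convergence [17, Chapter 12])**.** *Let $J_k:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with $J_k(0)=0$. Along a subsequence, their graphs converge in the Painlevé–Kuratowski sense to the graph of a maximal monotone operator $\hat J$. If $\mathcal D:=\operatorname{int}\operatorname{dom}\hat J$ is non-empty, then $\mathcal D$ is convex, $\operatorname{dom}\hat J\subset\overline{\mathcal D}$, and the subsequence is uniformly bounded on compact subsets of $\mathcal D$. Moreover, a monotone mapping on a Euclidean space has at most one value at almost every point.*

**Lemma A.2** (Recursive Inequality [3])**.** *Let $t_n$ and $\gamma$ be as in (T3), and let $\mu'>\gamma$. If $a_n\ge0$ and $a_{n+1}\le(1-2\mu't_n)a_n+ct_n^2$ for large $n$, then $a_n=\mathcal O(t_n)$.*

**Lemma A.3** (Differentiability and Null Sets)**.** *(a) A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Gaussian null set [18].*

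*(b) If $\psi\in W^{1,2}_{\rm loc}(\mathbb R^N;\mathbb R^d)$ and $\mathcal Z\subset\mathbb R^d$ is a Borel null set, then $\operatorname{rank}\nabla\psi<d$ almost everywhere on $\psi^{-1}(\mathcal Z)$.*

For (b), note that on each ball, $\psi$ and $\nabla\psi$ agree with a $C^1$ map and its derivative outside a set of arbitrarily small measure [20, Chapter 6]. For $C^1$ maps, the assertion follows from the implicit function theorem.
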